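# A sharp low-degree threshold for feature retrieval in the Random-Features Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Random-Features Hopfield Model, $N$ neurons store examples generated from $D$ hidden binary features, and the features themselves can become attractors. We ask when they can also be found. We take $D/N\to\alpha_D$ and give the estimator the Gram matrix of the features, which is equivalent to infinitely many examples, together with a Gaussian cue of strength $\theta$. For every $\alpha_D>0$ and all but countably many $\theta$, we compute the smallest error with which polynomials of degree $1\ll d\ll N$ estimate the cued feature. For $\alpha_D\le1$ this error jumps to zero at an explicit $\theta_c$. Message passing on the Hebbian couplings approaches the same error as the number of examples per neuron grows. Without a cue, suitably normalized polynomials of degree up to a small multiple of $N$ find no feature, although exhaustive search finds them all when $\alpha_D<1$. The lower bounds extend to polynomials in finitely many examples, under an exponential bound on their coefficients.

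---

A Hopfield network [1] retrieves a stored pattern from a corrupted copy, and it can do so for a number of random patterns proportional to its size [2]. Negri, Lauditi, Perugini, Lucibello and Malatesta [3] replaced the random patterns by nonlinear mixtures of hidden features. Their replica analysis of this Random-Features Hopfield Model (RFHM) predicts a *learning transition*: with enough examples the features become attractors, although the network has never seen them.

The learning phase is detected by starting the network on a feature. Kalaj et al. [4] point out that no way is known to find the features without such information. The same obstacle appears in matrix factorization at extensive rank. There, the decimation scheme of Camilli and Mézard [5] takes exponential time, and the simulations of Barbier et al. [6] indicate a hard phase unless the initialization is sufficiently informative. This leaves two questions. Can the features be extracted efficiently? If not, how much information must be supplied?

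Low-degree polynomials are a standard setting for such questions [7,8], with degree $d$ serving as a proxy for running time roughly $e^d$. Montanari and Wein [9] proved that polynomials of constant degree match approximate message passing in rank-one matrix estimation. Semerjian [10] studied polynomials of bounded degree for denoising at extensive rank. Lower bounds based on hypothesis testing are known for one vector planted in a Gaussian subspace [11], and for independent component analysis at logarithmic degree [12]. We know of no earlier exact low-degree result for estimating a factor at extensive rank.

In this work we answer both questions for polynomials in the Gram matrix, at every diverging degree $o(N)$. The proof is rigorous and does not replace any feature by a Gaussian vector. It maps the problem onto an inverse Ising problem, whose expansion we control up to order proportional to $N$.

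***Model definition.*** The features $\mathbf f_1,\dots,\mathbf f_D\in\{\pm1\}^N$ are independent and uniform. With independent standard Gaussian coefficients $c_{\nu k}$, the examples and couplings are

$$\xi_{\nu i}=\operatorname{sign}\Big(\frac1{\sqrt D}\sum_{k}c_{\nu k}f_{ki}\Big),\qquad J_{ij}=\frac1N\sum_{\nu=1}^P\xi_{\nu i}\xi_{\nu j}\quad(i\ne j),\qquad J_{ii}=0 .$$

We write $\alpha=P/N$ and let $N\to\infty$ with $D/N\to\alpha_D\in(0,\infty)$.

The law of the examples depends on the features only through the Gram matrix

$$G_{ij}=\sum_k f_{ki}f_{kj}.$$

Conversely, $\mathbb E[\xi_{\nu i}\xi_{\nu j}\mid f]=\frac2\pi\arcsin(G_{ij}/D)$. Knowing $G$ is therefore the same as having infinitely many examples.

The *cue* is

$$y=\theta\,\mathbf f_1+\text{an independent standard Gaussian vector}.$$

For $\theta=0$ it is only a source of randomness, like a random initial state.

***Low-degree analysis.*** We consider two kinds of estimators $p\in\mathbb R^N$. In both, the coefficients are arbitrary bounded functions of $y$.

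- An *estimator of degree $d$* has entries that are polynomials of degree at most $d$ in the $G_{ij}$.
- A *sample estimator of size $d$* has entries that are polynomials of degree at most $d$ in the $\xi_{\nu i}$. In each entry the sup norms of the coefficients sum to at most $e^d$. The number $P$ is arbitrary.

The error of an estimator is $\mathcal E(p)=N^{-1}\mathbb E|p-\mathbf f_1|^2$.

The answer involves the minimal error for one spin seen through a Gaussian channel,

$$\mathsf m(x)=1-\mathbb E\tanh(x+\sqrt x\,Z),\qquad Z\sim\mathcal N(0,1),\qquad \mathsf m(\infty)=0 .$$

Define

$$F(g)=(1+g)-(1+g)^2\,\mathsf m(\theta^2+g),\tag{1}$$

$$\gamma_-=\inf\{g\ge0:F(g)\le\alpha_Dg\},\qquad \gamma_+=\inf\{g>0:F(g)<\alpha_Dg\},$$

with $\inf\emptyset=\infty$. Thus $\gamma_-$ is the smallest solution of $F(\gamma)=\alpha_D\gamma$. It equals $\gamma_+$ unless the two sides touch there without crossing.

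***Retrieval from a cue.*** Our main result is the following.

**Theorem 1.** *Fix $\alpha_D>0$, $\theta\ge0$ and $\varepsilon>0$.*

*(a) There is $c>0$ such that, for large $N$, every estimator of degree $cN$ and every sample estimator of size $cN$ satisfies*
$$\mathcal E(p)\ge \mathsf m(\theta^2+\gamma_+)-\varepsilon .$$

*(b) There is $d$, independent of $N$, such that for large $N$ some estimator of degree $d$ satisfies*
$$\mathcal E(p)\le \mathsf m(\theta^2+\gamma_-)+\varepsilon .$$

*(c) For all but countably many $\theta$ we have $\gamma_-=\gamma_+=:\gamma$. For such $\theta$, if $d\to\infty$ and $d/N\to0$, the optimal error among estimators of degree $d$ converges to $\mathsf m(\theta^2+\gamma)$.*

We outline the proof of (a), which is given in Appendices A and B. We look for a random variable $u$ of small norm that has the same correlation as $f_{1i}$ with every polynomial of degree $d$. Tilting the law by $\exp\sum_{i<j}W_{ij}G_{ij}$ turns the features into independent Ising systems with common couplings $W$. The $D-1$ uncued features give unbiased estimates of products of pair correlations. It therefore suffices to express the magnetization of the cued system through those correlations.

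We allow the coefficients of this expression to depend on the hidden spins, as in the dual method of Sohn and Wein [8]. We then optimize them one site at a time. The tree diagrams reproduce eq. (1), and each loop in a diagram with $n$ edges costs a factor of order $n/N$.

The error in (b) is attained by a simple iteration. Start from $\gamma_0=0$ and $h^0=x^{-1}=0$, and set

$$\begin{aligned}
\gamma_{t+1}&=F(\gamma_t)/\alpha_D,\\
x^t&=(1+\gamma_t)\tanh(h^t+\theta y)-h^t,\\
h^{t+1}&=\Delta x^t+\frac{\gamma_{t+1}}{1+\gamma_t}\,(h^t+x^{t-1}).
\end{aligned}\tag{2}$$

For $\Delta=G/D-I$ this is generalized approximate message passing [13], written in terms of $G$ alone. It can also be run on the Hebbian couplings.

**Theorem 2.** *Fix $\alpha_D>0$, $\theta\ge0$ and $\varepsilon>0$. There are $t$ and $\alpha_0$ such that, for every fixed $\alpha\ge\alpha_0$, iteration (2) with $\Delta=\frac{\pi}{2\alpha}J$ satisfies*
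$$N^{-1}|\tanh(h^t+\theta y)-\mathbf f_1|^2\le \mathsf m(\theta^2+\gamma_-)+\varepsilon$$
*with probability tending to one.*

Theorems 1(b) and 2 are proved in Appendix C.

***Retrieval without a cue.*** At $\theta=0$ the features are exchangeable, so the natural goal is to find any one of them. We measure this by the feature magnetizations $\mu_k=p\cdot\mathbf f_k/N$.

**Theorem 3.** *Let $\theta=0$. For every $\alpha_D>0$ there are $c,K>0$ such that the following holds for large $N$. If $p$ is an estimator of degree $cN$ or a sample estimator of size $cN$, and $\mathbb E(|p|^2/N)^6\le1$, then*
$$\mathbb E\sum_{k=1}^D\mu_k^6\le K N^{-1/2}.$$
*In particular, $\max_k|\mu_k|\to0$ in probability.*

The information is nevertheless present in $G$. By Odlyzko's theorem [14], for $\alpha_D<1$ the only binary vectors in the range of $G$ are, with high probability, the $\pm\mathbf f_k$. A search over $2^N$ configurations finds them all, and any fixed $\theta>0$ then identifies $\mathbf f_1$.

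***Computational transition.*** For $0<\alpha_D\le1$ define

$$\theta_c^2(\alpha_D)=\max_{g\ge0}\left\{\mathsf m^{-1}\!\left(\frac{1+(1-\alpha_D)g}{(1+g)^2}\right)-g\right\}.\tag{3}$$

**Corollary 4.** *Let $0<\alpha_D\le1$, $d\to\infty$ and $d/N\to0$. Then $0<\theta_c<\infty$. For $\theta>\theta_c$ the optimal error at degree $d$ tends to zero. For $\theta<\theta_c$ its lower limit is at least a positive constant that depends only on $\alpha_D$. As $\alpha_D\to0$,*
$$\theta_c^2\sim\frac{\sqrt2}{3}\,\alpha_D^{3/2}.$$

Stability of the features and access to them are thus separate phenomena. Below $\theta_c$, no number of examples lets the estimators of Theorem 1(a) recover a feature with vanishing error. Above $\theta_c$, enough examples per neuron make the Hebbian couplings sufficient for any prescribed accuracy. This holds up to $\alpha_D=1$, well beyond the value $0.138$ at which the learning phase of [3] ends.

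Off the diagonal, $G/N$ is the coupling matrix of a standard Hopfield model that stores the $\mathbf f_k$, so the results also describe how well memories can be read from Hebbian synapses. The lower bounds persist if independent Gaussian noise is added to $G$, as in [5,6], because averaging over the noise does not raise the degree.

Two limitations remain. At finite $\alpha$ our lower bounds hold, but we do not determine the exact threshold. The lower bounds also concern polynomials only. They do not literally cover the sign dynamics of the network, and in some other problems efficient algorithms beat low-degree predictions [15,16].

## Appendix A: Reduction to an inverse Ising problem

Write $s=\mathbf f_1$ and $s_S=\prod_{i\in S}s_i$. Given $y$, the spins $s_i$ are independent, with means $\bar s_i=\tanh(\theta y_i)$. The letter $K$ denotes constants independent of $N$ and of the sizes of graphs.

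A loopless multigraph on $[N]$ is an array $H=(H_{ij})_{i<j}$ of nonnegative integers. Put $|H|=\sum H_{ij}$, $H!=\prod H_{ij}!$ and $B^H=\prod B_{ij}^{H_{ij}}$. Let $U=\sum_Hu_HB^H$ be a formal series whose coefficients are functions of $(s,y)$. We write $U_n$ for its part of degree $n$ and set

$$\|U_n\|^2=D^{-n}\sum_{|H|=n}H!\;\mathbb E\,u_H^2 .$$

### 1. Duality

Let $\langle\cdot\rangle_W$ be the average over $s$ given $y$, tilted by $\exp\sum_{i<j}W_{ij}s_is_j$. Let $C_{ij}(W)$ be the average of $s_is_j$ under the same tilt of the *uniform* measure. Both are regarded as formal series in $W$.

**Lemma 5.** *Suppose $V=\sum_Hv_H(s,y)C^H$ satisfies $\langle V(C(W))\rangle_W=\langle s_S\rangle_W$. Let $d<D$, and let $p$ be a polynomial of degree at most $d$ in $G$ whose coefficients are bounded functions of $y$. Then*
$$(\mathbb E\,p\,s_S)^2\le \mathbb Ep^2\;\sum_{n\le d}(1-d/D)^{-n}\|V_n\|^2 .$$

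*Proof.* For $|H|=n$, let $T_H$ be the average of $\prod_{ij\in H}f_{k(ij),i}f_{k(ij),j}$ over all injective maps $k$ from the $n$ edges to $\{2,\dots,D\}$. These variables are independent of $(s,y)$. Orthogonality of Walsh characters gives

$$\mathbb E\,T_HT_{H'}=\frac{\mathbf 1_{H=H'}\,H!}{(D-1)\cdots(D-n)} .$$

Hence $u=\sum_{|H|\le d}v_HT_H$ has $\mathbb Eu^2$ at most the stated sum.

Under the tilt $\exp\sum_{i<j}W_{ij}G_{ij}$ the features remain independent, and $T_H$ has mean $C^H$. Since $C=O(W)$, the hypothesis gives

$$\mathbb E\big[(u-s_S)\,e^{\sum_{i<j}W_{ij}G_{ij}}\,\big|\,y\big]=O(W^{d+1}).$$

Differentiating at $W=0$ yields $\mathbb E\,p\,s_S=\mathbb E\,p\,u$. Cauchy–Schwarz concludes the proof. ∎

### 2. Gaussian parametrization of the couplings

Let $B$ be a symmetric matrix of formal variables with zero diagonal. For a power series $\Omega$ in auxiliary variables $\tau_1,\dots,\tau_N$, with coefficients depending on $(s,y)$, define

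$$[\Omega]=\mathbb E\Big[\,e^{\sum_{i<j}B_{ij}\partial_i\partial_j}\big(\Omega\,e^{s\cdot\tau-|\tau|^2/2}\big)\big|_{\tau=0}\;\Big|\;y\Big],\qquad\partial_i=\frac{\partial}{\partial\tau_i}.\tag{A1}$$

If $\Omega$ does not involve $\tau$, it is averaged against

$$\sum_H\frac{B^H}{H!}\prod_v\mathrm{He}_{\deg_Hv}(s_v)=\det(I+B)^{-1/2}\exp\Big(\tfrac12s^\top B(I+B)^{-1}s\Big).\tag{A2}$$

Here $\mathrm{He}_k$ are the Hermite polynomials. The right side is the Gaussian integral over $\tau$ with covariance $B$. That evaluation is a polynomial identity at each order, so it holds for every symmetric $B$.

Let $W(B)$ be the off-diagonal part of $B(I+B)^{-1}$. Since $s_i^2=1$, every such $\Omega$ satisfies

$$[\Omega]=[1]\,\langle\Omega\rangle_{W(B)} .\tag{A3}$$

Both $W$ and $C$ equal $B+O(B^2)$, so these changes of variables are formally invertible. Write

$$B=C+R(C).$$

This is a small-correlation expansion of the kind studied in [17]. We need bounds on it that are uniform in $N$. A superscript $+$ denotes the series whose coefficients have been replaced by their absolute values.

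**Lemma 6.** *(i) In each monomial of $R_{ij}$, the vertices $i,j$ have degree at least $1$, and every other vertex has degree $0$ or at least $4$.*

*(ii) There is an absolute constant $K_0$ such that $R^+_{ij}(\Gamma/K_0)\le\Gamma_{ij}$ for every symmetric matrix $\Gamma$ with nonnegative entries and $\Gamma^2\le\Gamma$ entrywise.*

*Proof.* (i) A uniform spin has $\mathbb E\,\mathrm{He}_k(s)=0$ for $k=1,2,3$. By (A2), the numerator of $C_{ij}(B)$ has the stated property, and in its denominator all degrees are $0$ or at least $4$. So $C_{ij}(B)$ has the property.

Write $C=B+Q(B)$. The inverse is obtained by iterating $B\leftarrow C-Q(B)$. Each substitution replaces an edge by a graph with the property. It lowers no degree, and it gives each new vertex degree at least $4$.

(ii) The hypothesis implies $\Gamma_{ij}\le1$ and $\Gamma^\ell\le\Gamma$ for $\ell\ge1$. Call a map $\Theta=(\Theta_{ij})$ without constant term *tame* if $\Theta^+(\Gamma/K)\le K\Gamma$ for an absolute $K$ and all such $\Gamma$. By rescaling, compositions of tame maps are tame. The maps $B\mapsto W$ and $W\mapsto X=(\tanh W_{ij})$ are clearly tame.

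For $X\mapsto C$ we use the polymer form of the high-temperature expansion (compare [18]). For $\Lambda\subset[N]$ let $Z_\Lambda=\sum_EX^E$, summed over simple graphs on $\Lambda$ with all degrees even. Removing the component of $v$ gives

$$\frac{Z_\Lambda}{Z_{\Lambda\setminus v}}=1+\sum_{E\ni v}X^E\,\frac{Z_{\Lambda\setminus \mathrm{vert}(E)}}{Z_{\Lambda\setminus v}},$$

where $E$ is now nonempty, even and connected.

We claim that $(Z_{\Lambda\setminus v}/Z_\Lambda)^+\le2$ at $X=\Gamma/8$. A graph $E$ with $\ell$ edges has at most $\ell$ vertices and is traced by an Euler circuit from $v$. By induction on $|\Lambda|$, the majorant of the sum is at most $\sum_{\ell\ge3}4^{-\ell}(\Gamma^\ell)_{vv}\le\frac12$. This proves the claim.

Next, $C_{ij}=\sum_EX^EZ_{[N]\setminus\mathrm{vert}(E)}/Z_{[N]}$, summed over connected graphs whose odd vertices are $i$ and $j$. Euler trails give

$$C^+_{ij}\le2\sum_{\ell\ge1}4^{-\ell}(\Gamma^\ell)_{ij}\le\Gamma_{ij}.$$

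Thus $B\mapsto C$ is tame, and $Q^+(\epsilon\Gamma)\le K\epsilon^2\Gamma$ for small $\epsilon$. At $C=\epsilon\Gamma$ with $4K\epsilon\le1$, the majorants in the iteration $B\leftarrow C-Q(B)$ stay below $2\epsilon\Gamma$. This proves (ii). ∎

### 3. Change of variables

**Lemma 7.** *For every $r\in(0,1)$ there are $c>0$ and $r'<1$ with the following property for large $N$. If $\|U_n\|\le Lr^n$ for all $n\le cN$, then $V(C)=U(C+R(C))$ satisfies*
$$\|V_n-U_n\|\le L\,r'^{\,n}(n/N)^{1/8}\qquad(n\le cN).$$
*The same holds for any smaller $c$.*

*Proof.* Let $\varrho(A,A')$ be the coefficient of $C^A$ in $(R^+)^{A'}$. Fix $|A|=a$ and $|A'|=k\ge1$. If $\varrho(A,A')\ne0$, then $a\ge2k$. By Lemma 6(i), $A$ then contains all the vertices of $A'$ and at most $(a-k)/2$ others. Put

$$w_v=\sqrt{\deg_Av},\qquad\omega(A,A')=\prod_{v\in\mathrm{vert}(A)}w_v^{\deg_Av-\deg_{A'}v}.$$

We use a Schur test, based on the two bounds

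$$\sum_{A'}\frac{A!}{A'!}\,\frac{\varrho}{\omega}\le K^a,\qquad\sum_A\varrho\,\omega\le K^a\big(a(a+N)\big)^{(a-k)/2}.\tag{A4}$$

*First bound.* Fix $A$. Let $M_{ij}=A_{ij}/(w_iw_j)$ on its vertices, and $M_{ij}=0$ elsewhere. Then $Mw=w$. With $\mathrm{Cat}_\ell$ the Catalan numbers, set

$$\Gamma=\sum_{\ell\ge1}\mathrm{Cat}_{\ell-1}(M/4)^\ell .$$

This series converges, with $\Gamma=M/4+\Gamma^2$ and $\Gamma w=w/2$. Lemma 6(ii) gives $\varrho\,M^A\le(4K_0)^a\Gamma^{A'}$. Also $A!/\omega\le M^A\prod_vw_v^{\deg_{A'}v}$, because $A_{ij}!\le A_{ij}^{A_{ij}}$. Since $|w|^2=2a$, the first sum is at most

$$(4K_0)^a\exp\big(\tfrac12w^\top\Gamma w\big)=(4K_0)^ae^{a/2}.$$

*Second bound.* Fix $A'$ and the degree sequence of $A$, and take $\Gamma=ww^\top/(2a)$. Then $\Gamma^2=\Gamma$ and $\omega=(2a)^{a-k}\Gamma^A/\Gamma^{A'}$. By Lemma 6(ii), graphs with this degree sequence contribute at most $K_0^a(2a)^{a-k}$. The number of possible degree sequences is at most

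$$4^a\sum_{j\le(a-k)/2}\binom Nj\le(4e)^a(1+N/a)^{(a-k)/2}.$$

This proves (A4).

*Conclusion.* Write $U=\sum\hat u_HB^H/H!$. By Taylor's formula, $V_n-U_n$ is a sum of pieces $V_{n,a,k}$. In each piece, the coefficient of $C^H/H!$ is bounded in absolute value by

$$\sum_{A\le H}\sum_{A'}\binom HA\frac{A!}{A'!}\,\varrho(A,A')\,|\hat u_{H-A+A'}| .$$

Apply Cauchy–Schwarz, using $\sum_A\binom HA=\binom na$ and the first bound in (A4). With $H_0=H-A$, we obtain

$$\begin{aligned}
\|V_{n,a,k}\|^2&\le\binom naK^aD^{-n}\sum_{H_0,A'}\frac{\mathbb E\hat u_{H_0+A'}^2}{H_0!\,A'!}\sum_A\varrho\,\omega\\
&\le\binom na\binom nkK^a\Big(\frac{a(a+N)}{D^2}\Big)^{(a-k)/2}\|U_{n-a+k}\|^2 .
\end{aligned}$$

Choose $\delta\in(0,1)$ with $r'=(1+\delta)r<1$. We have $\binom na\binom nk\le(1+\delta)^{2n}\delta^{-2a}$ and $a-k\ge a/2$. Therefore

$$\|V_n-U_n\|\le Lr'^{\,n}\sum_{a\ge2}a\Big(\frac{K(n/N)^{1/8}}{\delta r}\Big)^a .$$

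For small $c$, the last sum is at most $(n/N)^{1/8}$. ∎

## Appendix B: Lower bounds on retrieval

### 1. Two identities

Gaussian integration by parts in (A1) gives

$$[\tau_v\Omega]=\sum_{j\ne v}B_{vj}\,[(\partial_j+s_j-\tau_j)\Omega].\tag{B1}$$

Call a single-site series *null* if it has the form

$$\nu=(s-\bar s)\,e^{-s\tau}q(y,\tau),$$

where $q$ is a polynomial in $\tau$ with bounded coefficients. Then $\mathbb E[\nu e^{s\tau}\mid y]=0$ identically in $\tau$. Writing $\nu_j$ for $\nu$ at site $j$, we get

$$[\nu_j\Omega]=0\quad\text{whenever $\Omega$ does not involve }s_j.\tag{B2}$$

Fix two single-site series

$$\psi=s+\text{null},\qquad\phi=s-\tau+\text{null}.$$

For a series $\phi=\sum_k\phi_k(s,y)\tau^k/k!$ and $g>0$, put $\|\phi\|_g^2=\sum_k\mathbb E\phi_k^2\,g^k/k!$.

### 2. Expansion over histories

Let $1\le|S|\le6$. We rewrite $[s_S]$ until no $\tau$ remains. Each factor $\tau_v$ is called a *leg* at $v$, and legs are ordered by creation.

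First use (B2) to replace each $s_v$, $v\in S$, by $\psi$. Expand it by choosing a number $k_v$ of legs, with weight $\psi_{k_v}/k_v!$. The sites of $S$ are now *visited*.

At each later step, remove the oldest pending leg using (B1). If that leg is at $v$, this produces an edge from $v$ to some $j\ne v$. The step has one of four types.

- **(a)** The site $j$ is new. By (B2), replace $s_j-\tau_j$ with $\phi$. Create $k_j$ legs at $j$, with weight $\phi_{k_j}/k_j!$, and declare $j$ visited.
- **(b)** The site $j$ is visited, and we take the factor $s_j$.
- **(c)** The site $j$ is visited, and we create one leg at $j$, with factor $-1$.
- **(d)** The site $j$ is visited, and we remove one of its pending legs.

A *history* $\mathfrak h$ is a sequence of choices that ends with no pending legs. It has a graph $H(\mathfrak h)$ and a weight $w(\mathfrak h)$, which is a function of $(s,y)$. Set

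$$U=\sum_{\mathfrak h}w(\mathfrak h)B^{H(\mathfrak h)} .$$

Modulo $B^{d+1}$, a bracket with more than $2d$ legs vanishes, and so does a term that has taken $d+1$ steps. All sums are therefore finite at each order, and $[U]=[s_S]$. By (A3), $V(C)=U(C+R(C))$ satisfies the hypothesis of Lemma 5.

**Lemma 8.** *For all $g,\delta>0$ and $n\ge0$,*

$$\|U_n\|^2\le\|\psi\|_g^{2|S|}(1+\delta)^n\left(\frac{N\|\phi\|_g^2}{Dg}+\frac{54n}{\delta D}\big(1+g^{-1}+g^{-2}\big)\right)^n.\tag{B3}$$

*If $\|\phi\|_g^2<\alpha_Dg$, then for every fixed $n_0$,*

$$\limsup_{N\to\infty}\sum_{n\le n_0}\|U_n\|^2\le\|\psi\|_g^{2|S|}.\tag{B4}$$

*Proof.* Fix $H$ with $n$ edges. All histories with graph $H$ have the same number $\ell$ of steps of types (b)–(d), since type (a) occurs once for each vertex outside $S$. Let $L_v$ be the total number of legs ever created at $v$. We claim that

$$H!\sum_{\mathfrak h:\,H(\mathfrak h)=H}\ \prod_v\frac1{L_v!}\le\binom n\ell6^\ell .\tag{B5}$$

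Label the edges of $H$. Each history can be matched to the labels in $H!$ ways. Record the type and direction of every edge. There are at most $\binom n\ell6^\ell$ records, because the edges of type (a) form a forest directed away from $S$.

A record determines $L_v$, which is the number of outgoing edges plus the number of incoming edges of type (d). It also determines $k_v$, which is $L_v$ minus the number of incoming edges of type (c). The labelled history is then fixed by specifying which edge removes each leg. This can be done in at most $\prod_vL_v!$ ways, which proves (B5).

The pairs $(s_v,y_v)$ are independent, and $s_v^2=1$. Cauchy–Schwarz and (B5) therefore give

$$\|U_n\|^2\le D^{-n}\sum_{\mathfrak h:\ n\text{ steps}}\binom n\ell6^\ell\prod_{v\text{ visited}}\frac{\mathbb E\phi_{k_v}^2}{k_v!}\,\frac{L_v!}{k_v!},\tag{B6}$$

with $\psi$ in place of $\phi$ on $S$. After bounding $\binom n\ell$ by $(1+\delta)^n\delta^{-\ell}$, the summand is $(1+\delta)^n$ times a product over steps. The ratio $L_v!/k_v!$ is produced by giving each step of type (c) a weight equal to the number of legs created so far at its target, including the new one.

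Give a partial history the extra factor $g^{\#\text{pending legs}}$, which equals $1$ on complete histories. The initial total weight is $\|\psi\|_g^{2|S|}$. Steps of type (a) multiply it by at most $N\|\phi\|_g^2/(Dg)$.

A history with $n\ge1$ steps has at most $2n$ legs in total and at most $n+6$ visited sites. For each of the types (b), (c) and (d), the weighted number of choices is thus at most $9n$. These types change the extra factor by $g^{-1}$, $1$ and $g^{-2}$ respectively, and each carries a factor $6/(\delta D)$. This proves (B3).

For fixed $n$, the same count shows that histories with $\ell\ge1$ contribute $O(1/N)$ to (B6). For $\ell=0$ the binomial factor is $1$. When $N\|\phi\|_g^2\le Dg$, a step of type (a) does not increase the total weight of finished and unfinished histories. Histories with $\ell=0$, of all lengths together, therefore contribute at most $\|\psi\|_g^{2|S|}$. ∎

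### 3. The single-site problem

**Lemma 9.** *For every $g>0$, the infima over null terms are*
$$\inf\|\psi\|_g^2=1-\mathsf m(\theta^2+g),\qquad\inf\|\phi\|_g^2=F(g).$$

*Proof.* Let $Y=\sqrt g\,s+Z$, with $Z$ an independent standard Gaussian. The substitution $\tau^k\mapsto g^{k/2}\mathrm{He}_k(Z)$ is an isometry from $\|\cdot\|_g$ into $L^2(s,y,Z)$. It sends $e^{(\lambda-s)\tau}$ to

$$e^{g/2-\sqrt g\,sY}\,e^{\lambda\sqrt g\,Y-\lambda^2g/2}.$$

Differentiating in $\lambda$ shows that the null series map onto the functions

$$(s-\bar s)\,e^{-\sqrt g\,sY}\tilde q(y,Y),$$

where $\tilde q$ is a polynomial in $Y$ with bounded coefficients.

Given $(y,Y)$, the centered functions of $s$ form a one-dimensional space, spanned by $(s-\bar s)e^{-\sqrt g sY}$. Given $y$, the $L^2$ weight induced on $\tilde q$ is a mixture of two Gaussians, for which polynomials are dense. The null series are therefore dense in the kernel of $\mathbb E[\,\cdot\mid y,Y]$.

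It follows that the two infima are the squared norms of $\mathbb E[s\mid y,Y]$ and $\mathbb E[s-\sqrt gZ\mid y,Y]$. The mean conditional variance of $s$ is $\mathsf m(\theta^2+g)$. Finally, $s-\sqrt gZ=(1+g)s-\sqrt gY$ has second moment $1+g$. Both formulas follow. ∎

### 4. Polynomials in the examples

**Lemma 10.** *Let $1\le d\le D$, and let $p$ be an entry of a sample estimator of size $d$. There is a polynomial $\tilde p$ of degree at most $d$ in $G$, with bounded coefficients, such that*
$$\big\|\mathbb E[p\mid f,y]-\tilde p\big\|_{L^2}\le(Kd/D)^{d/2}.$$

*Proof.* Since the coefficients sum to at most $e^d$, it suffices to treat one monomial. Let $\lambda$ be the operator norm of $G/D-I$ restricted to the at most $d$ neurons involved.

Given $f$, the monomial is a function bounded by $1$ of at most $d$ Gaussian variables. Their covariance is $I+\Delta'$, where $\Delta'$ has one block for each example and $\|\Delta'\|\le\lambda$. Replace this covariance by $I+z\Delta'$. The expectation is analytic for complex $|z|\lambda\le\frac12$. After diagonalizing, the absolute integral of the complex Gaussian density is

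$$\prod_j\left(\frac{|1+z\lambda_j|}{\operatorname{Re}(1+z\lambda_j)}\right)^{1/2}\le2^d .$$

The $n$th Taylor coefficient is thus a polynomial of degree $n$ in $G$, bounded by $2^d(2\lambda)^n$.

Truncate at order $d$ and put $z=1$. The error is at most $3(8\lambda)^d$. For $\lambda\le\frac14$ this follows by summing the tail. For $\lambda>\frac14$ it follows by bounding the expectation and the truncated series separately.

By [22], $\lambda\le K\big(\sqrt{(d+x)/D}+(d+x)/D\big)$ with probability at least $1-2e^{-x}$. Hence $\|\lambda\|_{L^{2d}}\le K\sqrt{d/D}$, which proves the lemma. ∎

For $d=\lfloor cN\rfloor$ and small $c$, this error is exponentially small in $N$.

### 5. Proof of Theorem 1(a)

We may assume $\gamma_+<\infty$. Choose $g$ close to $\gamma_+$ with $F(g)<\alpha_Dg$. By Lemma 9 there are $\phi$ and $\psi$ with

$$\|\phi\|_g^2<\alpha_Dg,\qquad\|\psi\|_g^2\le1-\mathsf m(\theta^2+\gamma_+)+\varepsilon/2 .$$

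Take $S=\{i\}$. Choose first $\delta$ and then $c$ small. Then (B3) gives $\|U_n\|\le Lr^n$ for $n\le cN$, with $r<1$.

By Lemma 7, after decreasing $c$, the terms of the sum in Lemma 5 are dominated by a fixed geometric series. Also $\|V_n-U_n\|\to0$ for each fixed $n$. By (B4), that sum is at most $\|\psi\|_g^2+o(1)$. Hence, uniformly over estimators of degree $cN$,

$$\mathbb E(p_i-s_i)^2=1-2\,\mathbb Ep_is_i+\mathbb Ep_i^2\ge1-\|\psi\|_g^2-o(1).$$

For a sample estimator, replacing $p$ by $\mathbb E[p\mid f,y]$ does not increase the error. Lemma 10 then reduces the claim to the case just proved. ∎

### 6. Proof of Theorem 3

Now $\bar s=0$. Take

$$\psi=s-se^{-s\tau},\qquad\phi=s-\tau-se^{-s\tau}.$$

For $g\le1$ we have $\|\psi\|_g^2=e^g-1\le2g$ and $\|\phi\|_g^2=e^g-1-g\le g^2$. Also $U_0=0$.

For $1\le n\le c_0N$, with $c_0$ small, apply (B3) with $\delta=1$ and $g^2=1300\,n/D$. This gives $\|U_n\|^2\le(2g)^{|S|}2^{-n}$, and so

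$$\|U_n\|\le KN^{-|S|/4}(3/4)^n .$$

By Lemmas 5 and 7, after decreasing $c_0$, every polynomial $\Pi$ of degree $c_0N$ satisfies

$$|\mathbb E\,\Pi\,s_S|\le KN^{-|S|/4}\|\Pi\|_{L^2}\qquad(|S|\le6).\tag{B7}$$

The case $S=\emptyset$ is trivial.

Take $c=c_0/6$. Since the features are exchangeable,

$$\mathbb E\sum_k\mu_k^6=\frac D{N^6}\sum_{i_1,\dots,i_6}\mathbb E[p_{i_1}\cdots p_{i_6}\,s_S],$$

where $S$ is the set of indices that occur an odd number of times. At most $KN^{3+j/2}$ tuples have $|S|=j$. By (B7) and Cauchy–Schwarz, the right side is at most

$$KDN^{-6}\,N^{3/2}\,(\mathbb E|p|^{12})^{1/2}\le KN^{-1/2}.$$

For sample estimators, a product of six entries has size $c_0N$. By Lemma 10 and Jensen's inequality, (B7) holds for such products up to an exponentially small additive error. The same calculation applies. ∎

## Appendix C: Message passing

The case $\theta=0$ is trivial, so assume $\theta>0$.

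### 1. State evolution

Let $\Phi$ be the matrix with columns $\mathbf f_k/\sqrt D$, $k\ge2$. Then

$$\Delta=G/D-I=ss^\top/D+\Phi\Phi^\top-I,$$

and $\|\Delta\|\le K$ with high probability. For general functions $\eta_t$, consider

$$x^t=\eta_t(h^t,y),\qquad h^{t+1}=\Delta x^t-b_t(h^t+x^{t-1}),\qquad h^0=x^{-1}=0.\tag{C1}$$

The constants are defined from $a_0=\sigma_0=0$ by

$$b_t=\frac{\mathbb E\,\partial_h\eta_t}{\alpha_D},\qquad a_{t+1}=\frac{\mathbb E\,s\eta_t}{\alpha_D}-b_ta_t,\qquad\sigma_{t+1}^2=\frac{\mathbb E\,\eta_t^2}{\alpha_D},\tag{C2}$$

where $\eta_t$ is evaluated at the scalar pair $(a_ts+\sigma_tZ,y)$.

We use the state evolution theorem of [19], in the universal form for rectangular matrices proved in [20]. Let the $\eta_t$ be continuous, of polynomial growth, and Lipschitz in $h$ uniformly in $y$. Starting from $z^0=0$ and $v^{-1}=0$, run

$$\tilde x^t=\eta_t(a_ts+z^t,y),\qquad v^t=\Phi^\top\tilde x^t-b_tv^{t-1},\qquad z^{t+1}=\Phi v^t-\tilde x^t .$$

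Suppose the limiting covariance matrices of the iterates are nonsingular. The theorem states that, for each fixed $t$, the empirical law of $(s_i,y_i,z_i^t)$ converges in Wasserstein-2 distance to the law of $(s,y,\sigma_tZ)$.

Nonsingularity holds by induction when $\eta_0(0,\cdot)\ne0$ and each later $\eta_t$ depends on $h$. Indeed, each new iterate then depends on a Gaussian variable that the earlier ones do not determine. All our choices have this property.

The vectors $a_ts+z^t$ satisfy (C1) up to the error $(a_{t+1}+b_ta_t-s\cdot\tilde x^t/D)\,s$, whose norm is $o(\sqrt N)$. By Lipschitz continuity, the empirical law of $(s_i,y_i,h_i^t)$ converges to that of $(s,y,a_ts+\sigma_tZ)$.

Now take $\eta_t=(1+\gamma_t)\tanh(h+\theta y)-h$, and assume $a_t=\sigma_t^2=\gamma_t$. Then $\eta_t$ is the conditional expectation $\mathbb E[s-\sqrt gZ\mid y,Y]$ of Lemma 9, with $g=\gamma_t$. We find

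$$\mathbb E\eta_t^2=F(\gamma_t),\qquad\mathbb E\,s\eta_t=-\mathbb E\,\partial_h\eta_t=\frac{F(\gamma_t)}{1+\gamma_t}.$$

Hence $a_{t+1}=\sigma_{t+1}^2=\gamma_{t+1}$, and (C1) is iteration (2). The limiting error at time $t$ is $\mathsf m(\theta^2+\gamma_t)$.

The sequence $\gamma_t$ increases while it is below $\gamma_-$, and there is no fixed point below $\gamma_-$. So $\sup_t\gamma_t\ge\gamma_-$. Fix $t$ with

$$\mathsf m(\theta^2+\gamma_t)\le\mathsf m(\theta^2+\gamma_-)+\varepsilon/2 .$$

### 2. Proof of Theorem 2

Keep the notation $\Delta=G/D-I$. By Lipschitz continuity, it suffices to show that for $\alpha\ge2$, with high probability,

$$\Big\|\frac\pi{2\alpha}J-\Delta\Big\|\le K\alpha^{-1/3}+o(1).\tag{C3}$$

Condition on features with $\|\Delta\|\le K$ and $\beta:=\max|\Delta_{ij}|\le K\sqrt{\log N/N}$. By the arcsine formula, the covariance of one example is $\Sigma=I+\frac2\pi\Delta$, up to an error $O(N\beta^3)=o(1)$ in operator norm. Since $\Delta\succeq-I$, both $\Sigma$ and $\Sigma^{-1}$ are bounded.

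We next bound fourth moments. Write $\xi_i=\sqrt{2/\pi}\,g_i+\zeta_i$, where $g_i$ is the Gaussian argument of the sign. The function $\zeta_i$ of $g_i$ is orthogonal to $\mathrm{He}_0$, $\mathrm{He}_1$ and $\mathrm{He}_2$.

Consider a product of four $\zeta$'s in which $j$ indices occur exactly once. In the Taylor expansion of its mean in the correlations, each of these $j$ vertices must have degree at least $3$. The mean is therefore $O(\beta^{3j/2})$. For a unit vector $v$ this gives

$$\mathbb E(v\cdot\zeta)^4\le K\sum_{j\le4}(N\beta^3)^{j/2}\le K,$$

and hence $\mathbb E(v\cdot\xi)^4\le K$.

Tikhomirov's theorem [21] has the following consequence. Suppose a centered isotropic vector in $\mathbb R^N$ has squared norm at most $KN$, and its one-dimensional marginals have fourth moments at most $K$. Then, for $\alpha\ge2$, the sample covariance of $\alpha N$ independent copies is within $K'\alpha^{-1/3}$ of $I$ in operator norm, with probability at least $1-1/N$. Applying this to $\Sigma^{-1/2}\xi$ proves (C3). ∎

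### 3. Proof of Theorem 1(b)

Use $\Delta=G/D-I$ and keep $x^0=\tanh(\theta y)$. Successively replace each later $\eta_{t'}$, and the final readout, by a polynomial in $h$ with bounded continuous coefficients in $y$. Choose each polynomial close in $L^2$ for the current scalar law. Since $\mathbb E\,\partial_h\eta=\mathbb E[Z\eta]/\sigma$, the parameters (C2) and the predicted error change arbitrarily little. The output has bounded degree in $G$. It remains to justify state evolution, in expectation, for this iteration.

First, every moment of every entry is bounded uniformly in $N$. A power of an entry is a fixed linear combination of sums over labellings of rooted trees, with $G/D$ on the edges and bounded functions of $y$ on the vertices. Suppose $j$ edges carry $ss^\top/D$ and $l$ edges carry $\Phi\Phi^\top$. Each term is then $O(D^{-j-l})$.

A term with nonzero mean involves at most $l$ distinct entries of $\Phi$. These entries form a graph on the labels with at most $j+1$ components. There are thus at most $j+l$ free labels besides the root, and the moment is $O(1)$.

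Next, clip the argument $h$ of each polynomial to $[-M,M]$. Section C.1 applies to the clipped iteration, whose Lipschitz constants grow polynomially in $M$. By the moment bounds, the error introduced by clipping at each step decays faster than any power of $M$, uniformly in $N$. The same is true of the change in the constants (C2).

Letting $N\to\infty$ and then $M\to\infty$ proves convergence in probability for the polynomial iteration. The moment bounds then give convergence of $\mathcal E(p)$. ∎

## Appendix D: The fixed-point equation

### 1. Proof of Theorem 1(c)

The function $\mathsf m$ is continuous and strictly decreasing, so $F(g)$ is strictly increasing in $\theta$. For $\theta<\theta'$ it follows that

$$\gamma_-(\theta)\le\gamma_+(\theta)\le\gamma_-(\theta').$$

The open intervals $(\gamma_-(\theta),\gamma_+(\theta))$ are therefore disjoint, and only countably many are nonempty. The stated limit follows from parts (a) and (b). ∎

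### 2. Proof of Corollary 4

Put

$$\ell(g)=\frac{1+(1-\alpha_D)g}{(1+g)^2},\qquad\vartheta(g)=\mathsf m^{-1}(\ell(g))-g .$$

Then

$$F(g)-\alpha_Dg=(1+g)^2\big[\ell(g)-\mathsf m(\theta^2+g)\big],$$

which has the sign of $\theta^2-\vartheta(g)$.

The identity $\mathsf m(x)=e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt xZ)$ gives $\mathsf m(x)\le e^{-x/2}$ and

$$\mathsf m(x)=\frac1{1+x}-\frac23x^3+O(x^4).$$

Hence $\vartheta(g)\to-\infty$ as $g\to\infty$. Near zero, uniformly in $\alpha_D\le1$,

$$\vartheta(g)=\alpha_Dg\,(1+O(g))-\tfrac23g^3(1+O(g)).\tag{D1}$$

The maximum in (3) is therefore positive and finite, and it is attained at some $g_c>0$.

If $\theta>\theta_c$, then $\gamma_-=\infty$, and Theorem 1(b) gives vanishing error. If $\theta<\theta_c$, then $\gamma_+\le g_c$. Theorem 1(a) bounds the limiting error from below by $\mathsf m(\theta_c^2+g_c)=\ell(g_c)>0$.

Finally, let $\alpha_D\to0$. The function $\vartheta$ is increasing in $\alpha_D$. At $\alpha_D=0$ it is negative for every $g>0$, because the best linear estimator of a spin has error $1/(1+g)$ and is not optimal. So $g_c\to0$. Maximizing (D1) gives $g_c\sim\sqrt{\alpha_D/2}$ and $\theta_c^2\sim\frac{\sqrt2}3\alpha_D^{3/2}$. ∎
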